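# Fast Convergence without Estimation Windup: A Necessary and Sufficient Turning Condition for Adaptive Identification under Parameter Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification methods that converge quickly under finite excitation tend to produce large errors just after the true parameter changes. This study determines how much of this estimation windup is unavoidable in noise-free linear regression with arbitrary nonzero regressors. Windup is measured by the gain $M$ from the total variation of the parameter to the Euclidean parameter error. The answer depends on the *turning* $\ell$ of the regressor, defined as the length of the shortest path on the unit sphere that stays orthogonal to it. No estimator with gain $M$ recovers exactly from every jump before the turning reaches $\arcsin(1/M)$. Conversely, for every $M\ge1$ and in every dimension, a nonlinear estimator that stores a data window recovers exactly once the turning reaches $40\pi/M$. This includes $M=1$, which means no overshoot. A linear estimator of fixed order achieves gain $1+\varepsilon$, with a threshold that depends on $\varepsilon$ and grows rapidly with the dimension. Consequently, recovery from every jump with bounded windup is possible if and only if the total turning is infinite.

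## 1 Introduction

An adaptive identifier should find a constant parameter quickly, and its error should remain small when the parameter changes. Persistent excitation (PE) is the classical assumption for the first task. Concurrent learning [2] and dynamic regressor extension and mixing [3] led to methods that need only finite excitation (FE). Forgetting factors address the second task, and directional forgetting (DF) [4] keeps the covariance of recursive least squares (RLS) bounded without PE.

Tsuruhara and Ito [1] combined these ideas in a two-layered forgetting RLS. They observed that faster convergence produces a larger error peak after a parameter jump, and they reduced this estimation windup by controlling the condition number of the covariance. Their convergence theorem concerns constant parameters, while the behavior after jumps is evaluated by simulation. This leaves a basic question: for a given regressor, which combinations of convergence speed and windup can any estimator achieve?

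Several methods are known to converge again after a jump [5–7]. These results give sufficient excitation conditions for particular algorithms. On the negative side, Tsakalis [8] derived bursting lower bounds for a wide class of algorithms under perturbations and insufficient excitation. Peaking is also a classical consequence of fast pole placement [9]. To our knowledge, no earlier result characterizes the trade-off for every regressor and every estimator.

This study gives such a characterization in terms of the turning $\ell$ of the regressor. For noise-free data, the contributions are as follows.

1. Any estimator that has windup gain $M$ and reduces a jump by the factor $r$ over a window requires $\ell\ge\arcsin(1/M)-\arcsin(r/M)$. This condition is exact for estimating scalar components of the parameter (Theorem 1).
2. For the whole parameter vector, $\ell\ge40\pi/M$ suffices for exact recovery, in every dimension and for every $M\ge1$ (Theorem 2). Thus, overshoot can be eliminated completely. The estimator is nonlinear and stores a data window, and no efficient implementation is claimed.
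3. A linear multi-layered estimator of fixed order identifies an $n$-dimensional parameter under FE alone, with an error bound that is optimal up to $C_n=2\cdot320^n(n!)^2$. With an outer averaging layer, it has gain $1+\varepsilon$ and recovers once $\ell\ge3\pi\lceil C_n/\varepsilon\rceil$ (Theorem 3). Some dependence on $n$ is unavoidable for linear estimators (Example 3).
4. Infinite total turning is necessary and sufficient for recovery from every jump with finite windup gain (Corollary 1).

Several tools come from other fields. The Hahn–Banach argument in Theorem 1 and the factor 2 for least-variation estimates are standard in optimal recovery [10]. Work functions are standard in convex body chasing [14]. Our layers adapt the reduction of hyperplane chasing to a penalized problem in lower dimension [11,12], and online isometries appear in [13]. Those works bound the distance traveled by an online algorithm, whereas we bound the estimation error.

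Section 2 formulates the problem, Section 3 defines the estimators, and Section 4 proves the main results. Section 5 gives analytical examples, and Section 6 concludes.

*Notation.* The Euclidean norm and its induced norm are written $\|\cdot\|$. The extreme eigenvalues of a symmetric matrix are $\sigma_{\min}$ and $\sigma_{\max}$, and $\kappa=\sigma_{\max}/\sigma_{\min}$. Intervals $[s,t]$ consist of integers. For a sequence of vectors $x$, called a path, we write
$$
\Delta x(k)=x(k+1)-x(k),\qquad \operatorname{var}_{[s,t]}x=\sum_{k=s}^{t-1}\|\Delta x(k)\|,\qquad \|x\|_{[s,t]}=\|x(s)\|+\operatorname{var}_{[s,t]}x .
$$

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

Let $n\ge2$, and consider
$$
y(k)=\phi^T(k)\theta(k),\qquad \phi(k),\theta(k)\in\mathbb R^n,\quad k\ge0. \tag{1}
$$
The regressors are nonzero, and we normalize (1) so that $\|\phi(k)\|=1$. The parameter path is arbitrary. The initial guess is zero, and we set $\theta(-1)=0$, so that the initial error counts as a jump.

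An *estimator* is any rule that computes $\hat\theta(t)$ from the data up to time $t$. Its error is $\tilde\theta(t)=\hat\theta(t)-\theta(t)$. It is *linear* if it is linear in the outputs for fixed regressors. The following definitions refer to a fixed regressor sequence.

**Definition 1.** An estimator has *windup gain* at most $M$ if
$$
\|\tilde\theta(t)\|\le M\operatorname{var}_{[-1,t]}\theta
$$
for every parameter path and every $t\ge0$.

For a linear estimator, the windup gain is the largest error peak caused by a unit jump. The gain is always at least $1$, because a jump at time $t$ orthogonal to $\phi(t)$ does not affect $y(t)$. Hence, $M=1$ means no overshoot.

**Definition 2.** A *single jump at $s$* is a path equal to $0$ before time $s$ and to a constant $a$ from time $s$ onward. An estimator has *residual $r$ on $[s,t]$* if $\|\tilde\theta(t)\|\le r\|a\|$ for every such path.

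The objective is to make $M$, $r$, and $t-s$ small simultaneously.

### 2.2 Preliminaries

A path $h$ is *hidden* on $[s,t]$ if $\phi^T(k)h(k)=0$ for all $k\in[s,t]$. A path $\vartheta$ is *consistent* on $[s,t]$ if $\phi^T(k)\vartheta(k)=y(k)$ there. The difference of two consistent paths is hidden.

**Definition 3.** The *turning* of the regressor on $[s,t]$ is
$$
\ell(s,t)=\min\Big\{\sum_{k=s}^{t-1}\arccos\big(x^T(k)x(k+1)\big):\ x\text{ is hidden on }[s,t],\ \|x(k)\|=1\Big\}.
$$
We also set $\ell(s,\infty)=\lim_{t\to\infty}\ell(s,t)$.

For $n=2$, this is the sum of the angles between successive regressor lines.

**Lemma 1.** For $s\le u<t$,
$$
\ell(s,u)+\ell(u,t)\le\ell(s,t)\le\ell(s,u)+\frac\pi2+\ell(u+1,t). \tag{2}
$$
If $\ell(s,t)\ge K\pi$ for a positive integer $K$, there are times $s=t_0<\dots<t_K\le t$ with $\ell(t_{m-1},t_m)\ge\pi/2$ for every $m$.

*Proof.* Restricting a minimizing path gives the left inequality. For the right inequality, concatenate two minimizers, choosing the sign of the second so that the connecting angle is at most $\pi/2$.

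Now choose each $t_m$ as early as possible. If the process stops at $t_J$ with $J<K$, the intervals $[t_{m-1},t_m-1]$ and $[t_J,t]$ partition $[s,t]$ into at most $K$ pieces, each with turning below $\pi/2$. Then (2) gives $\ell(s,t)<K\pi$. ∎

**Lemma 2.** Let $0\le r\le1\le M$, and suppose that
$$
\ell(s,t)\ge\arcsin(1/M)-\arcsin(r/M). \tag{3}
$$
Then every hidden path on $[s,t]$ satisfies
$$
\|h(t)\|\le r\|h(s)\|+M\operatorname{var}_{[s,t]}h. \tag{4}
$$
The same holds with $h(s)$ and $h(t)$ exchanged.

*Proof.* Join successive points by segments. If this polygon meets the origin, its length is at least $\|h(t)\|$, and (4) follows.

Otherwise, let $\rho$ be the distance from the origin along the polygon, and let $\beta$ be the accumulated angle. The length element is $(d\rho^2+\rho^2d\beta^2)^{1/2}$, and the final value of $\beta$ is at least $\ell(s,t)$. Define
$$
g(\beta)=M\sin\min\{\arcsin(r/M)+\beta,\ \pi/2\}.
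$$
Since $g^2+(g')^2\le M^2$, the quantity $\rho g(\beta)$ increases by at most $M$ per unit length. It starts at $r\|h(s)\|$ and, by (3), ends at no less than $\|h(t)\|$. The last assertion follows by reversing time. ∎

**Remark 1.** Let $Q=\sum_{k=s}^t\phi(k)\phi^T(k)$. A hidden unit path satisfies $\phi^T(k)x(t)=\sum_{j=k}^{t-1}\phi^T(k)\Delta x(j)$. Taking the Euclidean norm over $k$ gives $\sigma_{\min}(Q)^{1/2}\le\sigma_{\max}(Q)^{1/2}\operatorname{var}_{[s,t]}x$. Therefore,
$$
\ell(s,t)\ge\kappa(Q)^{-1/2}.
$$
If $Q$ is singular, a constant hidden path gives $\ell(s,t)=0$. Thus, FE on $[s,t]$, meaning $Q>0$, is equivalent to $\ell(s,t)>0$. By (2), PE implies that the turning grows at least linearly.

## 3 Proposed methods

### 3.1 Window estimator

For a prescribed gain $M\ge1$, define
$$
\ell_M=\begin{cases}20\pi,&1\le M<2,\\ \arcsin(2/M),&M\ge2.\end{cases}
$$
In both cases, $\ell_M\le40\pi/M$.

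**Algorithm 1 (window estimator).**

- **Step 1:** At time $t$, find the largest $s\ge0$ with $\ell(s,t)\ge\ell_M$. If there is none, output $0$.
- **Step 2:** If $M\ge2$, output the endpoint of a consistent path of least variation on $[s,t]$.
- **Step 3:** If $M<2$, output the point of least norm in
$$
\mathcal C(s,t)=\big\{p:\ \|p-\vartheta(t)\|\le\operatorname{var}_{[s,t]}\vartheta\ \text{ for every consistent }\vartheta\big\}. \tag{5}
$$

The set (5) is an intersection of closed balls. Proposition 1 shows that it is nonempty.

### 3.2 Multi-layered forgetting

The second estimator has one layer for each dimension $d=n,\dots,1$. Layer $d$ receives *rows* $(\psi,z)\in\mathbb R^d\times\mathbb R$ with $\|\psi\|\le1$. We call $\|\psi\|$ the *mass* of a row. Layer $n$ receives the rows $(\phi(k),y(k))$.

Each layer accumulates an augmented regressor matrix as in [1], with a different normalization. It keeps only the best-excited equation, called the *pivot*, and uses it to remove one coordinate from later rows.

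**Algorithm 2 (layer $d$).**

- **Step 1:** Discard rows with $\psi=0$. The first remaining row forms block $0$, and its mass is $\mu_0$. Block $b\ge1$ collects rows until its mass equals $\mu_b=\min\{1,2\mu_{b-1}\}$. A row that crosses a block boundary is split into $\lambda(\psi,z)$ and $(1-\lambda)(\psi,z)$, with $0<\lambda<1$.
- **Step 2:** Within each block, accumulate
$$
\Phi=\sum\frac{\psi\psi^T}{\|\psi\|},\qquad X=\sum\frac{\psi z}{\|\psi\|}.
$$
- **Step 3:** When block $b$ is complete, take a unit eigenvector $q_b$ for $\sigma_{\max}(\Phi)$, with $q_b^Tq_{b-1}\ge0$ if $b\ge1$. Define the pivot
$$
e_b(x)=q_b^Tx-q_b^TX/\sigma_{\max}(\Phi),
$$
and reset $\Phi$ and $X$ to zero.
- **Step 4:** Update an affine isometry $T_b(\xi)=o_b+U_b\xi$ from $\mathbb R^{d-1}$ onto $\{e_b=0\}$. For $b=0$, let $o_0$ be the point of this hyperplane nearest the origin, and let $U_0$ be an orthonormal basis of $q_0^\perp$. For $b\ge1$, set $T_b=S_b\circ T_{b-1}$, where
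$$
S_b(x)=x-\frac{e_{b-1}(x)+e_b(x)}{1+q_{b-1}^Tq_b}\,(q_{b-1}+q_b). \tag{6}
$$
- **Step 5:** As each row enters block $b\ge1$, pass $(U_{b-1}^T\psi,\ z-\psi^To_{b-1})$ to layer $d-1$.

The map $S_b$ is a reflection with $e_b\circ S_b=-e_{b-1}$, so it carries the old pivot hyperplane onto the new one. Eigenvectors and bases are chosen from the regressors alone.

Let $T^{(d)}$ and $e^{(d)}$ be the latest isometry and pivot of layer $d$, and let $m_d$ be the target mass of its open block. Once every layer has a pivot, the multi-layered forgetting (MLF) estimate and its computable error gain are
$$
\hat\theta_{\rm MLF}=T^{(n)}\circ\dots\circ T^{(1)}(0),\qquad G=\frac{32^n\,n!}{\min_d m_d}. \tag{7}
$$
Before that time, set $G=\infty$.

Only the vectors $X$ and $o$ depend on the outputs, and they do so linearly. Thus, MLF has $n(n+1)$ output-dependent states and stores $O(n^3)$ numbers in total.

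### 3.3 MLF with an outer averaging layer

Let $C_n=2\cdot320^n(n!)^2$, and choose an integer $L\ge1$.

**Algorithm 3 (averaged MLF).**

- **Step 1:** Run MLF until $G\le C_n$. This completes an *epoch*. Add its estimate to a running sum, and restart MLF at the next sample.
- **Step 2:** After each group of $L$ epochs, set the output to their average and clear the sum. Hold the output between these updates. The initial output is $0$.

This estimator is linear and has $n(n+3)$ output-dependent states.

## 4 Stability analysis

### 4.1 The limit for all estimators

**Theorem 1.** Let $0\le r\le1\le M$.

(a) If an estimator has windup gain at most $M$ and residual $r$ on $[s,t]$, then (3) holds.

(b) If an estimator has windup gain at most $M$ and its error tends to zero after every single jump at $s$, then $\ell(s,\infty)\ge\arcsin(1/M)$.

(c) Condition (3) holds if and only if, for every unit vector $c$, there is a function $\hat c$ of the data such that
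$$
|\hat c-c^T\theta(t)|\le r\|\theta(s)\|+M\operatorname{var}_{[s,t]}\theta \tag{8}
$$
for every parameter path. In that case, $\hat c$ can be chosen linear in $y(s),\dots,y(t)$.

*Proof.* (a) Suppose that (3) fails. Write $\ell=\ell(s,t)$ and $\gamma=\arcsin(r/M)$, so that $\gamma+\ell<\arcsin(1/M)\le\pi/2$. Take a minimizing hidden unit path $x$, with accumulated angle $\beta(k)$, and set
$$
h(k)=\frac{x(k)}{\cos(\gamma+\beta(k))}.
$$
Its norms and successive angles equal those of the planar points $(1,\tan(\gamma+\beta(k)))$. Hence,
$$
\operatorname{var}_{[s,t]}h=\tan(\gamma+\ell)-\tan\gamma .
$$

Consider two parameter paths that vanish before time $s$. From time $s$ onward, the first equals $-h(s)$ and the second equals $h(k)-h(s)$. They produce the same outputs, and therefore the same estimate. Apply the residual bound to the first and the windup bound to the second. The triangle inequality gives
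$$
\sec(\gamma+\ell)=\|h(t)\|\le r\sec\gamma+M\big(\tan(\gamma+\ell)-\tan\gamma\big)=M\tan(\gamma+\ell).
$$
Thus, $M\sin(\gamma+\ell)\ge1$, which is a contradiction.

(b) Suppose that $\ell(s,\infty)<\arcsin(1/M)$. A diagonal subsequence of the minimizers on $[s,t]$ converges to an infinite hidden unit path with total angle $\ell(s,\infty)$. Repeat the argument with $\gamma=0$, and let $t\to\infty$. The error on the first path tends to zero, which gives the same contradiction.

(c) Necessity follows from the argument in (a) with $c=x(t)$. Conversely, Lemma 2 bounds the functional $h\mapsto c^Th(t)$ on hidden paths by the seminorm on the right of (8). By the Hahn–Banach theorem, it has an extension $F$ to all paths on $[s,t]$ with the same bound. The functional $c^T\theta(t)-F(\theta)$ vanishes on hidden paths, so it is a linear combination of the outputs. This combination is the required $\hat c$. ∎

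### 4.2 Exact recovery without overshoot

For $\ell(s,t)\ge\pi/2$, Lemma 2 shows that any two balls in (5) intersect. Pairwise intersection of Euclidean balls does not imply a common point. The next proposition shows that a fixed amount of additional turning forces one, regardless of the dimension. Its proof uses the following elementary estimate.

**Lemma 3.** Let $g$ be a path, and let $\rho$ be a positive nondecreasing sequence on $[a,b]$.

(a) We have $\|g/\rho\|_{[a,b]}\le2\|g\|_{[a,b]}/\rho(a)$.

(b) If $\|g\|_{[a,k]}\le\sqrt{\alpha\rho(k)}$ for all $k\in[a,b]$, then $\|g/\rho\|_{[a,b]}\le4\sqrt{\alpha/\rho(a)}$.

*Proof.* See Appendix A. ∎

**Proposition 1.** If $\ell(s,t)\ge20\pi$, then $\mathcal C(s,t)$ is nonempty for every output record.

*Proof.* Choose $s=t_0<\dots<t_{20}\le t$ by Lemma 1. On each $[t_{m-1},t_m]$, Lemma 2 bounds both endpoint norms of a hidden path by its variation. In particular, for a constant unit vector $c$,
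$$
c+g\text{ hidden on }[t_{m-1},t_m]\quad\Longrightarrow\quad\|g\|_{[t_{m-1},t_m]}\ge1. \tag{9}
$$
Suppose that $\mathcal C(s,t)$ is empty. We will find consistent paths that move almost along fixed rays, and combine them into a hidden path that violates (9).

*Step 1: a balanced family of paths.* By compactness, finitely many of the balls have empty intersection. Denote their paths by $\vartheta_i$, and put $\rho_i(k)=\operatorname{var}_{[s,k]}\vartheta_i$. Let $p$ minimize
$$
\max_i\big(\|\vartheta_i(t)-p\|-\rho_i(t)\big).
$$
The minimum $\nu$ is positive. Keep only the indices that attain it. For these indices,
$$
\vartheta_i(t)=p+(\rho_i(t)+\nu)c_i,\qquad\|c_i\|=1 .
$$
By optimality of $p$, the origin lies in the convex hull of the $c_i$. Write $\mathbb E$ for a weighted average over $i$ such that $\mathbb Ec=0$.

Define the nonnegative quantities
$$
\delta_i(k)=\sum_{j=k}^{t-1}\big(\|\Delta\vartheta_i(j)\|-c_i^T\Delta\vartheta_i(j)\big).
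$$
Then $c_i^T(\vartheta_i(k)-p)=\nu+\rho_i(k)+\delta_i(k)$. Averaging and using $\mathbb Ec=0$, we obtain
$$
\nu+\mathbb E\rho(k)+\mathbb E\delta(k)\le\mathbb E\|\vartheta(k)-\mathbb E\vartheta(k)\|. \tag{10}
$$

Put $R_m=\mathbb E\rho(t_m)$, so that $R_0=0$. Since $\vartheta_i-\mathbb E\vartheta$ is hidden,
$$
\|\vartheta_i(t_m)-\mathbb E\vartheta(t_m)\|\le\rho_i(t_m)-\rho_i(t_{m-1})+R_m-R_{m-1}. \tag{11}
$$
Equations (10) and (11) give $\nu+R_m+\mathbb E\delta(t_m)\le2(R_m-R_{m-1})$. With $R=R_1$, it follows that
$$
R>0,\qquad\mathbb E\delta(t_1)\le R,\qquad R_m\ge2^{m-1}R. \tag{12}
$$

*Step 2: long paths are almost radial.* Translate all paths by the same constant so that $\mathbb E\vartheta(t_1)=0$. They still share a common output record. By (11),
$$
\|\vartheta_i(t_1)\|\le\rho_i(t_1)+R. \tag{13}
$$
Let $\zeta_i=\vartheta_i-\rho_ic_i$. Direct expansion gives
$$
\|\Delta\zeta_i\|^2=2\|\Delta\vartheta_i\|\big(\|\Delta\vartheta_i\|-c_i^T\Delta\vartheta_i\big).
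$$
Hence, by (13) and the Cauchy–Schwarz inequality, for $k\ge t_1$,
$$
\|\zeta_i\|_{[t_1,k]}\le2\rho_i(t_1)+R+\sqrt{2\delta_i(t_1)\rho_i(k)} .
$$
Define
$$
\alpha_i=\Big(\sqrt{6\rho_i(t_1)+3R}+\sqrt{2\delta_i(t_1)}\Big)^2 .
$$
By (12) and Minkowski's inequality, $\mathbb E\alpha\le(3+\sqrt2)^2R\le20R$.

If $\rho_i(k)\ge R$, then $2\rho_i(t_1)+R\le3\rho_i(k)$, and therefore $\|\zeta_i\|_{[t_1,k]}\le\sqrt{\alpha_i\rho_i(k)}$. This path norm does not increase when its left endpoint moves forward. Thus, Lemma 3(b) applies to $u_i=\zeta_i/\rho_i=\vartheta_i/\rho_i-c_i$ and gives
$$
\|u_i\|_{[k,t]}\le4\sqrt{\alpha_i/\rho_i(k)}\qquad\text{whenever }k\ge t_1\text{ and }\rho_i(k)\ge R. \tag{14}
$$

*Step 3: every path becomes long.* Set $a=t_{18}$ and $b=t_{19}$. By (12),
$$
\mathbb E[\rho(a)-64\alpha]\ge(2^{17}-1280)R\ge2^{16}R .
$$
Choose $i$ with $\rho_i(a)\ge2^{16}R+64\alpha_i$. Then (14) gives $\|u_i\|_{[a,b]}\le1/2$.

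For every $j$, the path
$$
(\vartheta_i-\vartheta_j)/\rho_i=c_i+u_i-\vartheta_j/\rho_i
$$
is hidden on $[a,b]$. Also, $\|\vartheta_j\|_{[a,b]}\le R+\rho_j(b)$ by (13). Therefore, (9) and Lemma 3(a) yield
$$
\frac12\le\|\vartheta_j/\rho_i\|_{[a,b]}\le\frac{2(R+\rho_j(b))}{2^{16}R}.
$$
Consequently,
$$
\rho_j(b)\ge(2^{14}-1)R\qquad\text{for every }j. \tag{15}
$$

*Step 4: a hidden path that hardly moves.* On $[b,t]$, define
$$
\tau=\mathbb E[1/\rho],\qquad\omega_i=\frac1{\rho_i\tau},\qquad\bar u=\mathbb Eu,\qquad\eta=4\sqrt{20R\tau}.
$$
The sequences $\tau$ and $\eta$ are nonincreasing, and $\mathbb E\omega=1$. By (14) and the Cauchy–Schwarz inequality,
$$
\|\bar u\|_{[k,t]}\le\mathbb E\|u\|_{[k,t]}\le\eta(k). \tag{16}
$$
Since $\mathbb Ec=0$,
$$
\vartheta_i/\rho_i-\omega_i\,\mathbb E[\vartheta/\rho]=c_i+u_i-\omega_i\bar u .
$$
The left side is a combination of consistent paths whose coefficients sum to zero at each time. It is therefore hidden. Averaging (9) and using (16) gives
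$$
1\le\eta(b)+\mathbb E\|\omega\bar u\|_{[b,t]}. \tag{17}
$$

Let a superscript $+$ denote the next time step. Then
$$
|\Delta\omega_i|\le\frac1{\rho_i^+}\Big(\frac1{\tau^+}-\frac1\tau\Big)+\frac1\tau\Big(\frac1{\rho_i}-\frac1{\rho_i^+}\Big),
$$
so $\mathbb E|\Delta\omega|\le2(1-\tau^+/\tau)\le4(1-\eta^+/\eta)$. Using $\Delta(\omega_i\bar u)=\omega_i^+\Delta\bar u+\bar u\,\Delta\omega_i$ and (16), we obtain
$$
\mathbb E\|\omega\bar u\|_{[b,t]}\le\eta(b)+\sum_{k=b}^{t-1}4\big(\eta(k)-\eta(k+1)\big)\le5\eta(b).
$$
Together with (15) and (17), this gives
$$
1\le6\eta(b)\le24\sqrt{\frac{20}{2^{14}-1}}<0.84,
$$
which is a contradiction. ∎

**Theorem 2.** Let $n\ge2$ and $M\ge1$. For every regressor sequence, Algorithm 1 has windup gain at most $M$. Moreover, for every parameter path,
$$
\|\tilde\theta(t)\|\le M\operatorname{var}_{[s,t]}\theta\qquad\text{whenever }\ell(s,t)\ge\ell_M. \tag{18}
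$$
In particular, if the parameter is constant on $[s,t]$ and $\ell(s,t)\ge40\pi/M$, then $\hat\theta(t)=\theta(t)$, whatever happened before time $s$.

*Proof.* It suffices to prove (18) for the window selected in Step 1, since every other qualifying window contains it.

If $M<2$, Proposition 1 shows that the output exists. The true path is consistent, so (5) gives (18).

If $M\ge2$, the selected path differs from the true path by a hidden path of variation at most $2\operatorname{var}_{[s,t]}\theta$. Lemma 2, with $r=0$ and gain $M/2$, gives (18).

When no window qualifies, $\|\tilde\theta(t)\|=\|\theta(t)\|\le\operatorname{var}_{[-1,t]}\theta$. Hence, the windup bound holds at all times. ∎

By Theorems 1 and 2, the turning needed for exact recovery with gain $M$ lies between $1/M$ and $40\pi/M$, independently of the dimension and the regressor.

**Remark 2.** Suppose that the normalized outputs contain additive noise $w(k)$. Then $\theta(k)+w(k)\phi(k)$ is a consistent path. Applying (18) to it gives, on the same windows,
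$$
\|\tilde\theta(t)\|\le M\Big(\operatorname{var}_{[s,t]}\theta+2\sum_{k=s}^t|w(k)|\Big).
$$
These bounds hold for each data record, so they also apply to regressors generated by feedback. They do not imply a uniform bound in terms of noise energy; see Example 2.

### 4.3 Linear estimators of fixed order

For a list of rows $(\psi_j,z_j)$, $j=1,\dots,N$, define the work function
$$
W(x)=\min\Big\{\sum_{j=1}^N|\psi_j^Tx_j-z_j|+\sum_{j=1}^N\|x_{j+1}-x_j\|:\ x_{N+1}=x\Big\}.
$$
Splitting a row does not change $W$, because the better of the two positions can serve both pieces. Discarding rows with $\psi=0$ cannot increase $W$, and it leaves $W$ unchanged when all $z_j=0$.

**Lemma 4.** Suppose that layer $d$ has latest pivot $e$, latest isometry $T(\xi)=o+U\xi$, and target mass $m$. Put $T^\dagger x=U^T(x-o)$. Let $W$ and $W'$ be the work functions of its received and passed rows. Then
$$
W'(T^\dagger x)+m|e(x)|\le32d\,W(x),\qquad W(x)\le10d\,\big(W'(T^\dagger x)+m|e(x)|\big). \tag{19}
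$$

*Proof.* See Appendix B. ∎

**Theorem 3.** The following statements hold for every regressor sequence and every parameter path.

(a) Start MLF at time $s$, and suppose that FE holds on $[s,t]$. Then every layer has a pivot at time $t$, and
$$
\|\hat\theta_{\rm MLF}(t)-\theta(t)\|\le G\operatorname{var}_{[s,t]}\theta,\qquad G\le\frac{C_n}{\sin\min\{\ell(s,t),\pi/2\}}. \tag{20}
$$
The first inequality holds whenever $G$ is finite.

(b) Algorithm 3 has windup gain at most $1+C_n/L$, and
$$
\|\tilde\theta(t)\|\le(1+C_n/L)\operatorname{var}_{[s,t]}\theta\qquad\text{whenever }\ell(s,t)\ge3\pi L. \tag{21}
$$

By Theorem 1(c), no estimator can improve the coefficient in (20) by more than the factor $C_n$.

*Proof.* (a) Suppose first that every layer has a pivot. For $x\in\mathbb R^n$, put $x_n=x$ and $x_{d-1}=(T^{(d)})^\dagger x_d$. The Pythagorean theorem gives
$$
\|x-\hat\theta_{\rm MLF}\|^2=\sum_{d=1}^ne^{(d)}(x_d)^2 .
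$$
Let $W$ be the work function of the original data. Iterating the first inequality in (19) gives
$$
\sum_{d=1}^nm_d|e^{(d)}(x_d)|\le32^nn!\,W(x).
$$
Since $W(\theta(t))\le\operatorname{var}_{[s,t]}\theta$, the first inequality in (20) follows.

The masses and the existence of pivots do not depend on the outputs. To bound them, we may therefore set all outputs to zero. Put $\Lambda=\sin\min\{\ell(s,t),\pi/2\}$, which is positive by Remark 1.

Take a minimizing path for $W(x)$, and project each position orthogonally onto the kernel of its row. The result is a hidden path $h$ with
$$
\operatorname{var}_{[s,t]}h+\|x-h(t)\|\le2W(x).
$$
Lemma 2 gives $\operatorname{var}_{[s,t]}h\ge\Lambda\|h(t)\|$. Hence,
$$
W(x)\ge\Lambda\|x\|/2. \tag{22}
$$

Suppose that some layer has no pivot, and let $d$ be the largest such index. Its work function is zero. The second inequality in (19) then shows that $W$ vanishes on the $d$-dimensional range of $T^{(n)}\circ\dots\circ T^{(d+1)}$. This contradicts (22), so every layer has a pivot.

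Iterating the second inequality in (19) now gives
$$
W(x)\le10^nn!\sum_{d=1}^nm_d|e^{(d)}(x_d)|.
$$
For zero outputs, the numbers $e^{(d)}(x_d)$ are orthonormal coordinates of $x$. Taking each coordinate vector in turn and using (22), we obtain $m_d\ge\Lambda/(2\cdot10^nn!)$. This proves the bound on $G$.

(b) Let $[a_1,b_1],\dots,[a_L,b_L]$ be the epochs of the last group completed by time $t$. They are disjoint, so (a) gives
$$
\|\tilde\theta(t)\|\le\frac1L\sum_{i=1}^L\Big(C_n\operatorname{var}_{[a_i,b_i]}\theta+\operatorname{var}_{[b_i,t]}\theta\Big)\le(1+C_n/L)\operatorname{var}_{[a_1,t]}\theta .
$$
Before the first group is complete, the output is zero. This proves the windup bound.

By (a), an epoch ends no later than the time at which its turning reaches $\pi/2$. By (2), every epoch, complete or not, therefore has turning below $\pi$. The interval $[a_1,t]$ consists of at most $2L$ epochs, so $\ell(a_1,t)<3\pi L$. If no group is complete, the same argument gives $\ell(0,t)<3\pi L$. Thus, $\ell(s,t)\ge3\pi L$ implies that a completed group exists and that $s<a_1$. This proves (21). ∎

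### 4.4 A necessary and sufficient condition

**Corollary 1.** For a sequence of nonzero regressors in $\mathbb R^n$, $n\ge2$, the following statements about (1) are equivalent.

(i) The total turning is infinite: $\ell(0,\infty)=\infty$.

(ii) Some estimator has finite windup gain and converges after every single jump, at every jump time.

(iii) Some estimator has windup gain $1$ and becomes exact in finite time for every eventually constant parameter path.

(iv) For every $\varepsilon>0$, a linear estimator with $n(n+3)$ output-dependent states has windup gain at most $1+\varepsilon$ and becomes exact in finite time for every eventually constant parameter path.

*Proof.* Under (i), inequality (2) gives $\ell(s,\infty)=\infty$ for every $s$. Theorem 2 then gives (iii), and Theorem 3(b) with $L=\lceil C_n/\varepsilon\rceil$ gives (iv). Each of these implies (ii).

Under (ii), Theorem 1(b) gives the same positive lower bound on $\ell(s,\infty)$ for every $s$. Applying the left inequality in (2) to successive windows yields (i). ∎

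## 5 Examples

The following examples are analytical; no simulations are reported.

**Example 1 (strong FE does not prevent windup).** Let $n=2$ and $0<\beta<\pi/2$. The regressor keeps one direction for $N$ steps, rotates by $\beta$, and then remains fixed. Its Gram matrix over the first $2N$ steps has minimum eigenvalue $N(1-\cos\beta)$, which can be arbitrarily large.

However, $\ell(0,\infty)=\beta$. By Theorem 1(b), every estimator that converges for all constant parameters has windup gain at least $1/\sin\beta$. Hence, no choice of forgetting factors or number of layers can give convergence under FE with a windup bound that depends only on the excitation level.

**Example 2 (bounded covariance can prevent recovery).** Let $n=2$, and let $\phi(k)$ have polar angle $(-1)^k/(k+2)$. The total turning is infinite, so Algorithms 1 and 3 recover exactly from every jump.

Consider any RLS recursion of the form
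$$
R^+=\bar R+\phi\phi^T,\qquad R^+\hat\theta^+=\bar R\hat\theta+\phi y,\qquad0\le\bar R\le R,
$$
whose information matrix satisfies $R\ge\alpha I$ at all times for some $\alpha>0$. This is the bounded-covariance property sought by DF. The Cauchy–Schwarz inequality gives
$$
(\hat\theta^+)^TR^+\hat\theta^+\le\hat\theta^TR\hat\theta+y^2 .
$$
After a single jump to $(0,1)^T$ at time $s$, the total output energy is at most $1/(s+1)$. Therefore, $\|\hat\theta(t)\|^2\le1/(\alpha(s+1))$ for all $t$, and recovery fails for large $s$.

The same argument excludes every estimator with a finite gain from output energy to peak estimate. On this regressor, recovery from all jumps is incompatible with that form of noise robustness.

**Example 3 (linear estimators depend on the dimension).** For each $n\ge2$, there is a regressor with $\ell(0,t)\ge20\pi$ on which every linear estimator with residual $0$ on $[0,t]$ has windup gain at least $\sqrt{n-1}/440$. Algorithm 1 has gain $1$ and residual $0$ on the same window.

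To construct it, put $m=n-1$ and $\lambda=2^{-m}/\sqrt m$. Start with $\phi(0)=(1,0)\in\mathbb R\times\mathbb R^m$. One period lists the directions $(1,\lambda b)$ and $(1,0)$ for each $b\in\{-1,1\}^m$. Use $P$ periods.

Consider a hidden unit path over one period, with variation $v$ and endpoint $(0,\xi)$. At the step associated with $b$, its first coordinate has magnitude at least $\lambda(|b^T\xi|-\sqrt m\,v)$, and it returns to zero at the next step. Over all $b$, the variable $b^T\xi$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, its mean absolute value is at least $1/\sqrt3$. Summing over $b$ gives $v\ge1/\sqrt{3m}-v$. Hence,
$$
\ell(0,t)\ge P/\sqrt{12m}.
$$

A linear estimator with residual $0$ and gain $M$ satisfies
$$
\theta(t)-\hat\theta(t)=\sum_{k=0}^{t-1}\Psi_k\Delta\theta(k),\qquad\|\Psi_k\|\le M .
$$
Define $\Theta(k)\xi=(-\lambda b^T\xi,\xi)$ at the steps associated with $b$, and $\Theta(k)\xi=(0,\xi)$ otherwise. All these paths are hidden, so $\Theta(t)=\sum_k\Psi_k\Delta\Theta(k)$. There are $2^{m+1}P$ increments, each of rank one and norm $\lambda\sqrt m$. Taking nuclear norms gives $m\le2MP$. The choice $P=\lceil20\pi\sqrt{12m}\,\rceil\le220\sqrt m$ proves the claim.

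## 6 Conclusion

For noise-free linear regression, the turning of the regressor governs the trade-off between convergence and windup after parameter changes. Exact recovery with gain $M$ requires turning of order $1/M$, and this order is sufficient in every dimension, including the case of no overshoot. Infinite total turning is therefore the precise condition for recovery from all jumps with bounded windup. Under the same condition, a linear estimator of fixed order recovers exactly with arbitrarily small overshoot.

Two quantitative questions remain open. The best dimension-free threshold for exact recovery without overshoot lies between $\pi/2$ and $20\pi$. For linear estimators of fixed order, the loss due to dimension lies between order $\sqrt n$ and $C_n$.

## Appendix A: Proof of Lemma 3

Put $Z(k)=\|g\|_{[a,k]}$. Then $\|g(k)\|\le Z(k)$ and $\|\Delta g(k)\|=\Delta Z(k)$. The product rule and summation by parts give
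$$
\|g/\rho\|_{[a,b]}\le\frac{Z(b)}{\rho(b)}+2\sum_{k=a}^{b-1}Z(k)\Big(\frac1{\rho(k)}-\frac1{\rho(k+1)}\Big).
$$
Using $Z(k)\le Z(b)$ proves (a). For (b), use $Z(k)\le\sqrt{\alpha\rho(k)}$ and sum the inequality
$$
\sqrt{\rho(k)}\Big(\frac1{\rho(k)}-\frac1{\rho(k+1)}\Big)\le2\Big(\frac1{\sqrt{\rho(k)}}-\frac1{\sqrt{\rho(k+1)}}\Big).\qquad∎
$$

## Appendix B: Proof of Lemma 4

Let $p\ge1$ be the index of the open block, which may be empty. Thus, $m=\mu_p$, $e=e_{p-1}$, and $T=T_{p-1}$. Let $f_b(x)$ be the sum of $|\psi^Tx-z|$ over block $b$. This function is $\mu_b$-Lipschitz. The corresponding functions for the passed rows are $f_0'=0$ and $f_b'=f_b\circ T_{b-1}$.

*Step 1: paths that are constant on blocks.* Define
$$
J(x_0,\dots,x_p)=\sum_{b=0}^pf_b(x_b)+\sum_{b=0}^{p-1}\mu_b\|x_{b+1}-x_b\|,\qquad\bar W(x)=\min_{x_p=x}J .
$$
Define $J'$ and $\bar W'$ in the same way from the $f_b'$, with the same weights. We claim that
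$$
\tfrac12W\le\bar W\le2W,\qquad\tfrac12W'\le\bar W'\le2W'. \tag{23}
$$

Given a path for $W$, take $x_b$ to be its position immediately after block $b$. Moving the positions within each block to $x_b$ increases the residual cost by at most the total variation, since $\mu_b\le1$. The second sum in $J$ is also at most that variation. Hence, $\bar W\le2W$.

Conversely, given $x_0,\dots,x_p$, let $a$ be the first index with $\mu_a=1$, or $a=p$ if there is no such index up to $p$. Use $x_a$ on blocks $b\le a$, and $x_b$ on later blocks. All remaining steps have weight $1$ in $J$. Since the weights double before index $a$, the residual cost increases by at most
$$
\sum_{b<a}\mu_b\|x_a-x_b\|\le2\sum_{b<a}\mu_b\|x_{b+1}-x_b\|.
$$
Hence, $W\le2\bar W$. Both arguments require only that block $b$ have mass at most $\mu_b$, so they also apply to the passed rows.

*Step 2: pivots and reflections.* For a completed block, $\operatorname{tr}\Phi=\mu_b$ and
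$$
\sigma_{\max}(\Phi)\,e_b(x)=\sum\frac{q_b^T\psi}{\|\psi\|}(\psi^Tx-z).
$$
Together with (6) and $q_b^Tq_{b-1}\ge0$, this gives
$$
\mu_b|e_b(x)|\le d\,f_b(x),\qquad\|S_b(x)-x\|\le\sqrt2\,\big(|e_{b-1}(x)|+|e_b(x)|\big). \tag{24}
$$

*Step 3: the first inequality.* Given $x_0,\dots,x_p=x$, put $\xi_b=T_{b-1}^\dagger x_b$ for $b\ge1$, and $\xi_0=\xi_1$. Then
$$
f_b'(\xi_b)\le f_b(x_b)+\mu_b|e_{b-1}(x_b)|\qquad(1\le b\le p).
$$
For $1\le b<p$, we have $\xi_b=T_b^\dagger S_b(x_b)$, so
$$
\|\xi_{b+1}-\xi_b\|\le\|x_{b+1}-x_b\|+\sqrt2\,\big(|e_{b-1}(x_b)|+|e_b(x_b)|\big).
$$
Each pivot is $1$-Lipschitz, and $\mu_b\le2\mu_{b-1}$. Thus, (24) implies
$$
\sum_{b=1}^p\mu_b|e_{b-1}(x_b)|\le2dJ,\qquad\sum_{b=0}^{p-1}\mu_b|e_b(x_b)|\le dJ .
$$
Combining these estimates gives
$$
J'+m|e(x)|\le J+(1+\sqrt2)\,2dJ+\sqrt2\,dJ\le8dJ .
$$
Minimizing and applying (23) proves the first inequality in (19).

*Step 4: the second inequality.* Given $\xi_0,\dots,\xi_p=T^\dagger x$, put $x_b=T_{b-1}(\xi_b)$ for $b\ge1$, and $x_0=x_1$. Block $0$ consists of one row, whose solution set is $\{e_0=0\}$. Hence, $f_0(x_0)=0$.

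For $b\ge1$, we have $f_b(x_b)=f_b'(\xi_b)$ and $e_{b-1}(x_b)=0$. By (24), for $1\le b<p$,
$$
\mu_b\|x_{b+1}-x_b\|\le\mu_b\|\xi_{b+1}-\xi_b\|+\sqrt2\,d\,f_b'(\xi_b).
$$
Therefore, $J\le(1+\sqrt2\,d)J'$. Replacing $x_p$ by $x$ moves the endpoint by $|e(x)|$ and increases $J$ by at most $2m|e(x)|$. By (23),
$$
W(x)\le4(1+\sqrt2\,d)\,W'(T^\dagger x)+4m|e(x)|\le10d\,\big(W'(T^\dagger x)+m|e(x)|\big).\qquad∎
$$
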